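# ADMM WITH RANDOM PENALTIES FOR L1 OVER L2 MINIMIZATION: BOUNDED RUNS ALMOST SURELY CONVERGE TO LOCAL MINIMIZERS FOR GENERIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ratio $L_1/L_2$ is a scale-invariant measure of sparsity. For $L_1/L_2$-regularized least squares, bounded sequences of the alternating direction method of multipliers (ADMM) are known to converge to a stationary point, which may be a saddle point. We keep the three exact ADMM updates and draw the penalty parameters independently from a nonatomic distribution on a suitable interval, which may be arbitrarily short. Fix any regularization parameter and any dimensions $2\le m<n$. We prove that, for almost all data and every primal starting point with zero initial multiplier, the iterates almost surely either tend to infinity or converge linearly to a strict local minimizer. If $m\ge4$, the same holds for noiseless measurements, for almost every matrix and almost every signal on a given support of size at least two.

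**Key words.** Sparsity, alternating direction method of multipliers, saddle points, local minimizers, linear convergence

**AMS subject classifications.** 90C26, 90C90, 65K05

## 1. Introduction.

Compressive sensing seeks a sparse vector from measurements $b=Ax^*+\epsilon$, where $A\in\mathbb R^{m\times n}$ has fewer rows than columns. The ratio of the $L_1$ and $L_2$ norms shares the scale invariance of the sparsity count and performs well for coherent matrices [12]. It leads to the model

$$\min_{x\in\mathbb R^n}F(x):=\gamma R(x)+\Phi(x),\qquad R(x):=\frac{\|x\|_1}{\|x\|_2},\quad \Phi(x):=\frac12\|Ax-b\|_2^2,\tag{1.1}$$

where $\gamma>0$ and $R(0):=1$.

Tao [14] applied ADMM to (1.1) through the proximal operator of $R$. Let $L$ be the largest eigenvalue of $A^\top A$. By [14, Theorem 5.8], the iterates converge to a stationary point if they are bounded, $A^\top b\ne0$, and the penalty satisfies $\beta>2L$. A linear rate is given in [14, Theorem 5.9] when the active columns at the limit are independent and $\gamma$ is below a threshold that depends on the limit. Later work proves finite support identification under a nondegeneracy assumption [16], and existence of minimizers under a condition on the null space [15, 18]. These convergence results do not say whether the limit is a local minimizer. Saddle points of (1.1) occur for an open set of data, and ADMM can converge to them (Example 5.7).

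There are two standard ways to exclude saddle points. One is random initialization; see [9] for first-order methods, [10] for splitting methods under smoothness assumptions, and [5] for damped proximal methods on weakly convex functions. It gives no information about a prescribed start, such as the $L_1$ solution used in [14]. It also relies on preimages of null sets being null, whereas an ADMM step sends open sets into subspaces of dimension at most $m+\|x\|_0$. The other way is to add noise to the iterates [11]. For recent work on saddle avoidance in sparse optimization under a bounded level set assumption, see [19].

In this paper, only the scalar penalty parameter is random. The closest idea known to us is that of Chen, Li and Lu [4], who use random coordinates and step sizes to escape saddle points of smooth functions. Randomizing the step size of gradient descent leaves its linearized stable subspace unchanged. For ADMM, the linearizations at different penalties do not commute, and we show that generically they share no stable invariant subspace that the iterates could follow. Our contributions are threefold.

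1. For generic data and every $\gamma>0$, bounded runs almost surely converge linearly to a strict local minimizer. This holds for every primal start when the initial multiplier is zero (Theorem 5.6). Independence of the active columns becomes a conclusion.
2. We give explicit conditions on the data for this result and verify them almost everywhere, with and without noise (Theorem 3.3).
3. We show that Theorem 5.6 is false for a constant penalty (Example 5.7).

The rest of the paper is arranged as follows. Section 2 collects notation and cited results. Section 3 studies the stationary points, and Section 4 describes the algorithm. Convergence is analyzed in Section 5, and Section 6 concludes.

## 2. Preliminary.

Throughout, $2\le m<n$, $\|\cdot\|$ is the Euclidean norm, and $\|x\|_G^2:=\langle x,Gx\rangle$. The columns of $A$ are $a_1,\dots,a_n$. We put $Q:=A^\top A$ and $\Gamma:=AA^\top$, and write $\mathcal N(\cdot)$ and $\mathcal R(\cdot)$ for null space and range.

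A *sign vector* is a nonzero $s\in\{-1,0,1\}^n$. Given $s$, let $S$ be its support and $U$ the complement. Let $\mathbb R^S$ be the corresponding coordinate subspace and $P$ the orthogonal projector onto it. Set

$$A_S:=AP,\quad A_U:=A(I-P),\quad Q_S:=A_S^\top A_S,\quad K:=A_UA_U^\top,\quad \mathcal N_S:=\mathcal N(A)\cap\mathbb R^S.$$

For $x\in\mathbb R^S$, its components in $\mathcal R(A_S^\top)$ and $\mathcal N_S$ are denoted by $x_R$ and $x_N$.

For $x\neq0$, the limiting subdifferential of $F$ is (see [18, (2.3)])

$$\partial F(x)=\gamma\Big(\frac{\partial\|x\|_1}{\|x\|}-\frac{\|x\|_1}{\|x\|^3}x\Big)+\nabla\Phi(x).\tag{2.1}$$

A *stationary point* is a point $\bar x\ne0$ with $0\in\partial F(\bar x)$. We use four known results.

* **Łojasiewicz inequality** [3, Theorem 3.1]. Since $F$ is semialgebraic and continuous near a stationary point $\bar x$, there are $\vartheta\in[1/2,1)$ and $C>0$ such that, near $\bar x$,
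$$|F(x)-F(\bar x)|^\vartheta\le C\,\mathrm{dist}(0,\partial F(x)).\tag{2.2}$$
* **Semialgebraic sets** [2]. Sets defined by first-order formulas in polynomial inequalities are semialgebraic. Discrete semialgebraic sets are finite, and semialgebraic maps do not increase dimension.
* **Rellich's theorem** [8, Section II.6]. A real symmetric pencil $X+tY$ has eigenvalues and an orthonormal eigenbasis that are analytic in $t\in\mathbb R$.
* **Conditional Borel–Cantelli lemma** [7, Section 4.3]. Let $\{\mathcal F_i\}$ be a filtration and $E_i\in\mathcal F_{i+1}$. Almost surely, infinitely many $E_i$ occur whenever $\sum_i\mathbb P(E_i\mid\mathcal F_i)=\infty$.

## 3. Stationary points.

Section 3.1 separates local minimizers from saddle points. Section 3.2 states the conditions that we impose on the data.

### 3.1. Reduced Hessian.

On vectors with sign $s$, the objective agrees with the smooth function

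$$f_s(x):=\gamma\frac{\langle s,x\rangle}{\|x\|}+\Phi(x),\qquad x\in\mathbb R^S,\ \langle s,x\rangle>0.$$

Put $r:=\|x\|$, $u:=x/r$, $p:=s-\langle s,u\rangle u$ and $t:=\gamma/r^2$. Differentiation in $\mathbb R^S$ gives

$$\nabla f_s(x)=\frac\gamma r\,p+P\nabla\Phi(x),\qquad H:=\nabla^2f_s(x)=Q_S+tW,\tag{3.1}$$

where

$$W:=-\langle s,u\rangle(P-uu^\top)-pu^\top-up^\top.$$

Eigenvalues, definiteness and invertibility of $H$ and $W$ always refer to $\mathbb R^S$. If $p\neq0$, then $W$ is nonsingular: its determinant on $\mathrm{span}\{u,p\}$ is $-\|p\|^2$, and it is multiplication by $-\langle s,u\rangle$ on the orthogonal complement.

At a critical point of $f_s$ we have $p\perp\mathcal N_S$. Whenever this orthogonality holds,

$$\langle h,Hh\rangle=t\langle h,Wh\rangle=-t\langle s,u\rangle\big(\|h\|^2-\langle u,h\rangle^2\big),\qquad h\in\mathcal N_S.\tag{3.2}$$

At a stationary point $\bar x$ we take $s=\mathrm{sign}(\bar x)$. We call $\bar x$ a *saddle point* if $H$ has a negative eigenvalue, and *strictly complementary* if $|\nabla_i\Phi(\bar x)|<\gamma/\|\bar x\|$ for all $i\in U$.

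**Lemma 3.1.** *A strictly complementary stationary point $\bar x$ with $H\succ0$ is a strict local minimizer of $F$, and the columns $a_i$, $i\in S$, are independent.*

*Proof.* Write
$$F(x)=\Big(\gamma\frac{\langle s,x\rangle}{\|x\|}+\Phi(x)\Big)+\gamma\frac{\|(I-P)x\|_1}{\|x\|}$$
near $\bar x$. For $i\in U$, the $i$-th partial derivative of the first term at $\bar x$ is $\nabla_i\Phi(\bar x)$. Strict complementarity thus gives $F(x)\ge f_s(Px)+c\|(I-P)x\|_1$ near $\bar x$, for some $c>0$. Since $\bar x$ is a strict local minimizer of $f_s$, the first claim follows. By (3.2), $H\succ0$ forces $\mathcal N_S=\{0\}$. ∎

Independence of the active columns at local minimizers was proved earlier in [15, Theorem 6].

### 3.2. Regular data.

At a stationary point, define the linear map

$$\Psi:=tWA_S^\top-A_S^\top K:\ \mathbb R^m\to\mathbb R^S.$$

**Definition 3.2.** *The data $(A,b,\gamma)$ are regular if $A$ has rank $m$, $b\ne0$, $As\ne0$ for every sign vector $s$, and*

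* *(R1) every stationary point is strictly complementary and has nonsingular $H$.*

*In addition, at every saddle point $\bar x$ we require:*

* *(R2) $A\bar x\notin\mathrm{span}\{As'\}$ for every sign vector $s'$;*
* *(R3) for each eigenvector $\xi$ of $H$ with positive eigenvalue, some eigenvector $v$ with negative eigenvalue satisfies $\langle v,\Psi A\xi\rangle\ne0$;*
* *(R4) $\Psi\eta\ne0$ for every eigenvector $\eta$ of $K$.*

By (R1), the stationary points with a given sign form a discrete semialgebraic set. Regular data therefore have finitely many stationary points. Condition (R1) is of the kind familiar from generic semialgebraic optimization [6]. Conditions (R2)–(R4) are what allow a random penalty to act on the unstable directions.

**Theorem 3.3.** *Fix $\gamma>0$.*

*(i) The data $(A,b,\gamma)$ are regular for Lebesgue almost every $(A,b)$.*

*(ii) Let $m\ge4$, and let $\Sigma\subseteq\{1,\dots,n\}$ have at least two elements. Then $(A,Ax^*,\gamma)$ is regular for almost every $(A,x^*)\in\mathbb R^{m\times n}\times\mathbb R^\Sigma$.*

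The proof is in Appendix A. For a Gaussian matrix with nonsingular covariance, part (i) covers any fixed signal with independent Gaussian noise. Part (ii) covers noiseless signals with independent Gaussian nonzero entries.

## 4. Computational approach.

We use the splitting of [14], with a penalty that depends on the iteration:

$$\begin{aligned}
x^{k+1}&\in\arg\min_x\ \gamma R(x)+\tfrac{\beta_k}2\|x-y^k+z^k/\beta_k\|^2,\\
y^{k+1}&=\arg\min_y\ \Phi(y)+\tfrac{\beta_k}2\|y-x^{k+1}-z^k/\beta_k\|^2,\\
z^{k+1}&=z^k+\beta_k(x^{k+1}-y^{k+1}).
\end{aligned}\tag{4.1}$$

As in the analysis of [14], the first subproblem is solved exactly. The penalties lie in an interval $[\beta_-,\beta_+]$ with

$$L<\beta_-\le\beta_+,\qquad \theta:=\frac{L^2(\beta_+-L)}{(\beta_-+L)^2(\beta_--L)}<1.\tag{4.2}$$

This allows every sufficiently short interval around any $\beta>L$. It also allows, for example, $[2L,9L]$.

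**Algorithm 4.1** (ADMM with random penalties).

1. Choose a nonatomic probability distribution $\pi$ on an interval satisfying (4.2).
2. Choose any $y^0$ and an initial multiplier $z^0$, by default $z^0=0$.
3. For $k=0,1,\dots$, draw $\beta_k\sim\pi$ independently of the past and perform (4.1).

Ties in the first subproblem are broken by any measurable rule depending on $\beta_0,\dots,\beta_k$. The second update equals

$$y^{k+1}=\big(I-A^\top(\beta_kI+\Gamma)^{-1}A\big)\big(x^{k+1}+(z^k+A^\top b)/\beta_k\big).$$

After one eigendecomposition of $\Gamma$, it costs $O(mn)$ operations, as it does for a constant penalty.

## 5. Theoretical analysis.

Section 5.1 establishes descent. Section 5.2 contains the two lemmas that exclude saddle points, and Section 5.3 states the convergence theorems. We write $w^k:=(x^k,y^k,z^k)$ and

$$G_\beta:=\beta I-Q,\qquad B_\beta:=(\beta I+Q)^{-1}Q.$$

For $\beta>L$ these matrices commute, $G_\beta\succ0$, and $0\preceq B_\beta\prec\frac12I$.

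### 5.1. Subsequential convergence.

The last two updates in (4.1) give $z^k=\nabla\Phi(y^k)$ for $k\ge1$. Put $d^k:=y^k-x^{k+1}$. Since $\Phi$ is quadratic, for $k\geq1$ the iteration becomes

$$x^{k+1}\in\arg\min_x\ F(x)+\tfrac12\|x-y^k\|_{G_{\beta_k}}^2,\qquad y^{k+1}=x^{k+1}+B_{\beta_k}d^k.\tag{5.1}$$

In particular,

$$G_{\beta_k}d^k\in\partial F(x^{k+1}).\tag{5.2}$$

Our merit function is the optimal value in (5.1),

$$M_k:=F(x^{k+1})+\tfrac12\|d^k\|_{G_{\beta_k}}^2.$$

For a constant penalty, it is the envelope used by Themelis and Patrinos [17], whose analysis already allows $\beta>L$.

**Lemma 5.1.** *Let $\beta_k\in[\beta_-,\beta_+]$, where (4.2) holds. Then*

$$M_{k+1}\le M_k-\tfrac{1-\theta}2\|d^k\|_{G_{\beta_k}}^2,\qquad k\ge1.\tag{5.3}$$

*Consequently $d^k\to0$.*

*Proof.* Testing the next subproblem with $x^{k+1}$ gives
$$M_{k+1}\le F(x^{k+1})+\tfrac12\|B_{\beta_k}d^k\|^2_{G_{\beta_{k+1}}}.$$
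Every eigenvalue $\lambda\in[0,L]$ of $Q$ satisfies
$$\Big(\frac{\lambda}{\beta_k+\lambda}\Big)^2\frac{\beta_{k+1}-\lambda}{\beta_k-\lambda}\le\theta.$$
This proves (5.3). Since $M_k\ge0$ and $G_{\beta_k}\succeq(\beta_--L)I$, we get $d^k\to0$. ∎

**Lemma 5.2.** *If also $A^\top b\neq0$, then every accumulation point $\bar x$ of $\{x^k\}$ is stationary, and $M_k\downarrow F(\bar x)$.*

*Proof.* Let $x$ minimize $\gamma R(x)+\frac\beta2\|x-q\|^2$. Scale invariance gives $\langle x,q-x\rangle=0$, so $\|x-q\|^2=\|q\|^2-\|x\|^2$. Compare $x$ with the vector that keeps only a largest entry of $q$ in modulus. Since $R\ge1$, this yields $\|x\|\ge\|q\|_\infty$. Hence
$$\|x^{k+1}\|\ge\|y^k-\nabla\Phi(y^k)/\beta_k\|_\infty.$$
If $x^{k+1}\to0$ along a subsequence, then $y^k\to0$ along it. The right side then has lower limit at least $\|A^\top b\|_\infty/\beta_+>0$, a contradiction. Thus $\bar x\ne0$. The claims follow from (2.1), (5.2), Lemma 5.1 and continuity of $F$ at $\bar x$. ∎

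### 5.2. Behavior at a saddle point.

An iteration that lands exactly on a saddle point may stay there for every penalty. The first lemma will show that such a landing has probability zero.

**Lemma 5.3.** *Let the data be regular, let $\bar x$ be a saddle point, and suppose $Az\ne A\nabla\Phi(\bar x)$. For any $y$, there are only finitely many $\beta>0$ for which one step of (4.1) from $(y,z)$ can produce $y^+$ with $Ay^+=A\bar x$.*

*Proof.* Put $\tau=1/\beta$, and let $x$ be the minimizer used in the step. The second update reads $(I+\tau Q)y^+=x+\tau z+\tau A^\top b$. Thus $Ay^+=A\bar x$ implies

$$Ax=A\bar x+\tau\big(A\nabla\Phi(\bar x)-Az\big).\tag{5.4}$$

Suppose this occurs for infinitely many $\tau$. The right side vanishes for at most one of them. We can therefore pass to an infinite set $\mathcal T$ on which $x=x(\tau)$ has a fixed sign vector $s$. In this proof, $S$ and $P$ refer to that sign vector. By (5.4),
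$$x_R=x_0+\tau x_1,\qquad x_0,x_1\in\mathcal R(A_S^\top),\quad Ax_0=A\bar x,\quad x_1\neq0.$$
The vectors $s_R$ and $x_0$ are independent, by $As\ne0$ and (R2).

With $r=\|x\|$, the optimality condition on $S$ has the form

$$\alpha x+\delta s=q:=P(y-\tau z),\qquad \delta=\frac{\tau\gamma}{r},\quad \alpha=1-\frac{\tau\gamma\|x\|_1}{r^3}.\tag{5.5}$$

Define the alternating form
$$\omega(\xi,\xi'):=\langle\xi,s_R\rangle\langle\xi',x_0\rangle-\langle\xi,x_0\rangle\langle\xi',s_R\rangle$$
and the polynomials
$$\ell(\tau):=\omega(s,x_0+\tau x_1),\qquad g(\tau):=\omega(q,x_0+\tau x_1).$$
Then $\deg\ell\le1$, $\deg g\le2$ and $\ell(0)>0$. Remove the root of $\ell$, if any, from $\mathcal T$. On $\mathcal T$ we have $\omega(s,x)=\ell\ne0$, so $x$ is not parallel to $s$. Moreover, (5.5) gives
$$\delta=g/\ell,\qquad \alpha=\omega(s,q)/\ell.$$

We claim that $\alpha\ne0$ on $\mathcal T$. Otherwise $q=\delta s$. For unit vectors $u'\in\mathbb R^S$ near $x/r$, the subproblem objective at the optimally scaled point $\langle q,u'\rangle u'$ then equals
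$$\gamma\langle s,u'\rangle-\tfrac\beta2\delta^2\langle s,u'\rangle^2+\text{const}.$$
This is strictly concave in $\langle s,u'\rangle$. That quantity can be moved in both directions because $x$ is not parallel to $s$, which contradicts the minimality of $x$.

It follows that $x=(q-\delta s)/\alpha$ and $r=\gamma\tau\ell/g$ agree on $\mathcal T$ with real rational functions of $\tau$. The identity $r^2=\|x_0+\tau x_1\|^2+\|x_N\|^2$ extends to these functions. Hence, for all real $\tau$ outside their poles,

$$|r(\tau)|\ge\|x_0+\tau x_1\|.\tag{5.6}$$

Letting $\tau\to0$ shows that $g=\tau g_1$ with $\deg g_1\le1$, so $r=\gamma\ell/g_1$. Letting $\tau\to\infty$ shows that $g_1$ is a nonzero constant and $\deg\ell=1$.

Let $\tau_0\ne0$ be the root of $\ell$. Letting $\tau\to\tau_0$ in (5.6) gives $x_0+\tau_0x_1=0$. Then $g(\tau_0)=0$ by definition, whereas $g(\tau_0)=\tau_0g_1\ne0$. ∎

We next linearize (5.1) at a saddle point $\bar x$. Let $\beta>L$ satisfy $\beta I+tW\succ0$ on $\mathbb R^S$. For $e\in\mathbb R^n$, define

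$$\varphi_\beta(e):=\min_{\xi\in\mathbb R^S}\ \langle\xi,H\xi\rangle+\|\xi-e\|_{G_\beta}^2,\qquad T_\beta e:=\xi+B_\beta(e-\xi),\tag{5.7}$$

where $\xi$ in the second formula is the minimizer. It is unique because $H+PG_\beta P=\beta I+tW$ on $\mathbb R^S$. Finally, put $\mathcal L:=\mathbb R^S+\mathcal R(A^\top)$.

**Lemma 5.4.** *Let the data be regular, let $\bar x$ be a saddle point, and let $\mathcal I$ be a set of at least three penalties as above. For every nonzero $e\in\mathcal L$, there are $j\ge0$ and $\beta_0,\dots,\beta_j\in\mathcal I$ such that*
$$\varphi_{\beta_j}(T_{\beta_{j-1}}\cdots T_{\beta_0}e)<0.$$

*Proof.* *Step 1: one penalty.* Drop the subscript $\beta$. Let $\hat H$ be $H^{-1}$ on $\mathbb R^S$ and zero on $\mathbb R^U$. With $d=e-\xi$, optimality in (5.7) gives $H\xi=PGd$. Therefore
$$e=(I+\hat HG)d,\qquad \varphi(e)=\langle e,Gd\rangle,\qquad Te=e-(I-B)d.$$
In particular, $I+\hat HG$ is invertible. We obtain $\varphi(e)=\langle e,Ze\rangle$ and $T=I-DZ$, with the symmetric matrices
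$$Z:=(G^{-1}+\hat H)^{-1},\qquad D:=(I-B)G^{-1}\succ0.$$

Take a $D^{-1}$-orthonormal basis $\{e_i\}$ with $DZe_i=\lambda_ie_i$. All $\lambda_i$ are real and nonzero, and
$$\varphi\Big(T^j\sum_ic_ie_i\Big)=\sum_i\lambda_i(1-\lambda_i)^{2j}c_i^2.$$
For $e\ne0$ we have $\varphi(Te)\le\langle\xi,H\xi\rangle+\|Bd\|_G^2<\varphi(e)$. Applied to $e_i$, this shows that $\lambda_i>0$ implies $|1-\lambda_i|<1$.

Let $V_\beta:=\mathrm{span}\{e_i:\lambda_i>0\}$. Then $\varphi_\beta\ge0$ on $V_\beta$, while $\varphi_\beta(T_\beta^je)\to-\infty$ for $e\notin V_\beta$.

*Step 2: the common stable subspace.* Let $\mathcal C$ consist of the vectors that every finite product of the $T_\beta$, $\beta\in\mathcal I$, maps into $\bigcap_{\beta\in\mathcal I}V_\beta$. The empty product is included. By Step 1, the conclusion of the lemma holds for every $e\notin\mathcal C$. It thus suffices to prove $P\mathcal C=\{0\}$ and $A\mathcal C=\{0\}$, since then $\mathcal C\perp\mathcal L$.

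The set $\mathcal C$ is a subspace invariant under every $T_\beta$. It is therefore invariant under

$$\beta(I-T_\beta)^{-1}=(I+\hat HG_\beta)(\beta I+Q)=\beta^2\hat H+\beta I+(Q-\hat HQ^2).\tag{5.8}$$

Using three values of $\beta$, we find that $\mathcal C$ is invariant under $\hat H$ and $Q-\hat HQ^2$. It is also invariant under $P$ and $HP$, which are polynomials in $\hat H$.

Let $e\in\mathcal C$ and $\eta=Ae$. Then
$$e':=(Q-\hat HQ^2)e=A^\top\eta-\hat HA^\top\Gamma\eta\in\mathcal C.$$
We have $A(I-P)e'=K\eta$. Since $\Gamma=A_SA_S^\top+K$, we also have $HPe'=\Psi\eta$. Consequently

$$K(A\mathcal C)\subseteq A\mathcal C,\qquad \Psi(A\mathcal C)\subseteq P\mathcal C.\tag{5.9}$$

*Step 3: use of regularity.* The subspace $P\mathcal C\subseteq\mathcal C$ is spanned by eigenvectors of $H$. It contains no eigenvector $v$ with negative eigenvalue, because $\varphi_\beta(v)\le\langle v,Hv\rangle<0$. Hence it is orthogonal to all such eigenvectors.

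If $P\mathcal C$ contained an eigenvector $\xi$ with positive eigenvalue, then $\Psi A\xi\in P\mathcal C$ by (5.9), contrary to (R3). Thus $P\mathcal C=\{0\}$.

Now $\Psi$ vanishes on $A\mathcal C$, and this subspace is invariant under the symmetric matrix $K$. By (R4), $A\mathcal C=\{0\}$. ∎

### 5.3. Global convergence and convergence rate.

The first theorem extends [14, Theorem 5.8] to variable penalties by the standard argument of [1]. The second is our main result. They are proved in Appendices B and C.

**Theorem 5.5.** *Suppose $A^\top b\ne0$ and $\beta_k\in[\beta_-,\beta_+]$, where (4.2) holds. For every $(y^0,z^0)$, either $\|x^k\|\to\infty$, or $\{w^k\}$ has finite length and converges to $w^\infty=(x^\infty,x^\infty,\nabla\Phi(x^\infty))$ with $x^\infty$ stationary.*

**Theorem 5.6.** *Let $(A,b,\gamma)$ be regular, and let $\{w^k\}$ be generated by Algorithm 4.1 from an arbitrary $y^0$. Suppose $z^0=0$ or, more generally,*

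$$Az^0\ne A\nabla\Phi(\bar x)\quad\text{for each of the finitely many saddle points }\bar x.\tag{5.10}$$

*With probability one, either $\|x^k\|\to\infty$ or all of the following hold.*

*(i) The sequence $\{w^k\}$ has finite length, and $x^\infty$ is a strict local minimizer of $F$. Its active columns are independent, so $\|x^\infty\|_0\le m$.*

*(ii) For all large $k$, $\mathrm{sign}(x^k)=\mathrm{sign}(x^\infty)$.*

*(iii) Let $H$ be the reduced Hessian (3.1) at $x^\infty$. For every $\mu\in(0,\lambda_{\min}(H))$,*
$$\|w^k-w^\infty\|=O(\nu^k),\qquad \nu:=\Big(1-\frac{(1-\theta)\mu}{\mu+\beta_+}\Big)^{1/2}<1.$$

The boundedness hypothesis of [14] rules out the first alternative. So does a level condition of the type used in [15, 18]. Let $\kappa$ be the minimum of $R$ on $\mathcal N(A)\setminus\{0\}$. If $\|x^k\|\to\infty$, then all limit directions lie in $\mathcal N(A)$, because $\Phi(x^k)$ is bounded. Hence $\lim_kM_k\ge\gamma\kappa$, and a run is bounded as soon as some $M_k<\gamma\kappa$.

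The next example shows that the penalty cannot be kept constant in Theorem 5.6.

**Example 5.7.** Let $n=m+1$ and let $\mathbf 1$ be the all-ones vector. Take $A$ of rank $m$ with $A\mathbf 1\ne0$, and put $b=A\mathbf 1$. Then $\bar x=\mathbf 1$ is stationary. By (3.2), $H$ is negative on the line $\mathcal N(A)$. For small $\gamma$, it is positive on $\mathcal R(A^\top)$. Thus $H$ is nonsingular with exactly one negative eigenvalue. Such a saddle point persists for nearby $(A,b)$, so by Theorem 3.3 we may take the data regular.

Use a large constant penalty $\beta$. A minimizer in (5.1) satisfies $\|x-y\|^2\le2F(y)/(\beta-L)$. For $y$ near $\bar x$, it therefore lies in a ball on which the subproblem is smooth and strongly convex. Hence $y\mapsto y^+$ is smooth near its fixed point $\bar x$, with derivative $T_\beta=I-DZ$.

As $\beta\to\infty$, we have $\beta D\to I$ and $Z\to H$. So $T_\beta$ has one eigenvalue above one and $m$ eigenvalues in $(0,1)$. The stable manifold theorem [13] gives an $m$-dimensional manifold of points $y^0$ from which ADMM, with $z^0=\nabla\Phi(y^0)$, converges to $\bar x$. Among starts with $z^0=\nabla\Phi(y^0)$, those violating (5.10) lie on finitely many lines. Since $m\ge2$, some starts that converge to $\bar x$ satisfy (5.10).

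## 6. Conclusions.

For generic data, an arbitrarily small randomization of the penalty makes bounded ADMM runs for the $L_1/L_2$ model converge linearly to strict local minimizers, with probability one. The result holds for every regularization parameter and every primal start with zero multiplier. It does not exclude divergence to infinity in general, and it makes no claim of global optimality. We also leave open whether a constant penalty avoids saddle points from almost every start.

## Appendix A. Proof of Theorem 3.3.

All exceptional sets below are semialgebraic, hence measurable. It suffices to treat one sign vector $s$.

We repeatedly use a consequence of Fubini's theorem. Consider a family of invertible transformations of the data that preserve null sets in both directions. If, for almost every datum, a property holds after almost every transformation, then it holds for almost every datum.

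Almost every $A$ has the following properties.

* (a) Any $m$ columns are independent, and for every index set $T$ the positive eigenvalues of $A_TA_T^\top$ are simple.
* (b) For every sign vector $s$, we have $s_R\ne0$. If $|S|>m$, then also $s_N\ne0$.
* (c) If $i\notin T$, no eigenvector of $A_TA_T^\top$ with positive eigenvalue is orthogonal to $a_i$.

Indeed, (a) and (b) fail only on zero sets of nonzero polynomials. Given (a), property (c) excludes finitely many hyperplanes for $a_i$.

If $|S|=1$, then $H=\|As\|^2>0$, so $f_s$ has at most one critical point and there is no saddle point with sign $s$. Only the strict complementarity argument of Step 3 is needed in that case. In the other steps let $|S|\ge2$ and $\varrho:=\mathrm{rank}A_S=\min\{|S|,m\}\ge2$.

*Step 1: directions.* Fix $A$ with (a)–(c). For any $b$, the critical points of $f_s$ lie in the cone
$$X:=\{x\in\mathbb R^S:\langle s,x\rangle>0,\ p\perp\mathcal N_S\}.$$
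The ray through $x\in X$ is determined by $\zeta:=s-p=\langle s,u\rangle u$. Since $\langle\zeta,p\rangle=0$, this vector lies on the $(\varrho-1)$-dimensional sphere

$$\zeta_N=s_N,\qquad \|2\zeta_R-s_R\|=\|s_R\|.\tag{A.1}$$

Let $\xi_1,\dots,\xi_\varrho$ be orthonormal eigenvectors of $Q_S$ with positive eigenvalues. We discard three sets of rays, each of dimension less than $\varrho-1$.

First, discard the rays for which $Ax$ belongs to one of finitely many prescribed lines through the origin, including $\mathrm{span}\{As\}$. Since $A$ is injective on $\mathcal R(A_S^\top)$, each line accounts for at most two points of (A.1).

Second, if $|S|\le m$, discard the rays for which $\langle\xi_i,W\xi_j\rangle=0$ for some $i\ne j$. In coordinates relative to $\{\xi_i\}$, this equation is
$$3\langle s,x\rangle x_ix_j=\|x\|^2(s_ix_j+s_jx_i).$$
It is not an identity, because $\|x\|^2$ does not divide a nonzero product of real linear forms.

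Third, if $|S|>m$, discard the rays for which $(W\xi_j)_N=0$ for some $j$. We have
$$(W\xi_j)_N=\langle2\zeta_R-s_R,\xi_j\rangle\,u_N,\qquad u_N=s_N/\langle s,u\rangle\ne0.$$
Each $j$ therefore accounts for a hyperplane section of (A.1).

*Step 2: scales.* Fix a remaining ray. Along it $W$ is constant and $H(t)=Q_S+tW$. Let $h_i(t),v_i(t)$ be analytic orthonormal eigenpairs. Number them so that $v_i(0)=\xi_i$ for $i\le\varrho$. The vectors $v_i(0)$ with $i>\varrho$ then form a basis of $\mathcal N_S$.

For $i>\varrho$, the formula $h_i'=\langle v_i,Wv_i\rangle$ gives
$$\Big(\frac{h_i}{t}\Big)'=-\frac{\|Av_i\|^2}{t^2}\le0,\qquad \lim_{t\downarrow0}\frac{h_i(t)}t=\langle v_i(0),Wv_i(0)\rangle<0.$$
The last inequality follows from (3.2) and $Au\ne0$. These eigenvalues are thus negative for all $t>0$.

For $j\le\varrho$ and $i\neq j$, consider the analytic functions
$$g_{ij}(t):=\langle v_i(t),WQ_Sv_j(t)\rangle,\qquad g_{ij}(0)=h_j(0)\langle v_i(0),W\xi_j\rangle.$$
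If $|S|\le m$, all $g_{ij}(0)$ are nonzero. If $|S|>m$, each $j$ has some $i>\varrho$ with $g_{ij}(0)\ne0$. Outside a discrete set of $t$, these functions do not vanish and $h_1,\dots,h_\varrho$ are distinct and nonzero. The corresponding points have the following property.

> **(P)** $Ax\notin\mathrm{span}\{As\}$, and $H$ is nonsingular with simple positive eigenvalues. If $H$ has a negative eigenvalue, then for each eigenvector $\xi$ with positive eigenvalue there is an eigenvector $v$ with negative eigenvalue such that $\langle v,WQ_S\xi\rangle\ne0$.

The points of $X$ that violate (P), or that $A$ maps into a prescribed line, therefore form a semialgebraic set of dimension less than $\varrho$. By (3.1), the vectors $b$ that make a given $x\in X$ critical form an affine space of dimension $m-\varrho$. Hence, for almost every $b$, all critical points of $f_s$ satisfy (P) and avoid the prescribed lines. They are nondegenerate, so there are finitely many. Prescribing all lines $\mathrm{span}\{As'\}$ proves (R2) in case (i).

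*Step 3: inactive columns.* Replace $A_U$ by $cA_U$ with $c>0$, keeping $b$ fixed. The critical points of $f_s$ and their matrices $H$ and $tW$ do not change. For each such point, each of the following equations holds for only finitely many $c$:

* $c\,|\langle a_i,Ax-b\rangle|=\gamma/r$ for some $i\in U$;
* $t\langle v,WQ_S\xi\rangle=c^2\langle Av,KA\xi\rangle$ for one of the finitely many pairs chosen in (P);
* $c^2\lambda=\lambda'$ for a positive eigenvalue $\lambda$ of $K$ and an eigenvalue $\lambda'$ of $tW$.

Thus, for almost all data, none holds at $c=1$. Stationarity gives $|\nabla_i\Phi(x)|\le\gamma/r$ on $U$, so the first exclusion and (P) prove (R1). The second proves (R3).

For (R4), let $K\eta=\lambda\eta$ with $\eta\ne0$. Then $\Psi\eta=(tW-\lambda I)A_S^\top\eta$. At a saddle point, (P) gives $p\ne0$, so $W$ is nonsingular. Together with the third exclusion, this makes $tW-\lambda I$ nonsingular. Finally, $A_S^\top\eta\ne0$: this follows from (c) if $\lambda>0$, and from $\mathrm{rank}A=m$ if $\lambda=0$. Part (i) is proved.

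*Step 4: noiseless data.* Let $b=Ax^*$. Step 3 still applies if the entries of $x^*$ in $U$ are divided by $c$. It remains to verify (P) and (R2).

If $\Sigma\not\subseteq S$, an inactive column enters $b$. The preimage of a null set of pairs $(A_S,b)$ is then null. Step 2 gives (P), and it gives (R2) for all $s'$ supported in $S$.

Suppose $\Sigma\subseteq S$, and temporarily let $x^*$ range over $\mathbb R^S$. Critical points depend on $b$ only through its projection onto $\mathcal R(A_S)$. By Step 2, the pairs $(A_S,x^*)$ for which some critical point violates (P) form a null set. This set is invariant under
$$(A_S,x^*)\mapsto(A_SO,O^\top x^*)$$
for every orthogonal map $O$ of $\mathbb R^S$ with $Os=s$. Hence whether its section at $x^*$ is null depends only on $(\langle s,x^*\rangle,\|x^*\|)$, and the exceptional values form a null subset of $\mathbb R^2$. Since $|\Sigma|\ge2$, the map $x^*\mapsto(\langle s,x^*\rangle,\|x^*\|)$ is a submersion almost everywhere on $\mathbb R^\Sigma$. So (P) holds for almost every $(A,x^*)$.

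In either case $f_s$ has finitely many critical points, all with $Ax\ne0$. Two cases of (R2) remain.

*Case 1: $s'_j\ne0$ for some $j\in U$.* Choose $i\in\Sigma\setminus\{j\}$. For $\alpha\neq0$ and $\alpha'\in\mathbb R$, make the replacements
$$a_j\to\alpha a_j+\alpha'a_i,\qquad x_j^*\to x_j^*/\alpha,\qquad x_i^*\to x_i^*-\alpha'x_j^*/\alpha.$$
They preserve $A_S$, $b$ and the condition $x^*\in\mathbb R^\Sigma$. The vector $As'$ moves in a two-dimensional affine plane. For almost all $(\alpha,\alpha')$, it avoids the finitely many lines $\mathrm{span}\{Ax\}$.

*Case 2: $\Sigma\subseteq S$ and $s'$ is supported in $S$.* Property (P) covers $s'=\pm s$, so assume $s'\ne\pm s$. If $|S|\le m$, then $A$ is injective on $\mathbb R^S$, and a vector with sign $s$ is not parallel to $s'$.

Let $|S|>m$. For almost every $x^*\in\mathbb R^\Sigma$, the vectors $s,s',x^*$ are independent. Fix such an $x^*$, and replace $A_S$ by $A_SO$, where $O$ is Haar distributed among the orthogonal maps of $\mathbb R^S$ fixing $s$ and $x^*$. This preserves $b$ and the values $Ax$ at critical points. The vector $Os'$ is uniform on a sphere of dimension $|S|-3\ge2$, whose affine hull has codimension two in $\mathbb R^S$. Each subspace
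$$\{\xi\in\mathbb R^S:A\xi\in\mathrm{span}\{Ax\}\}$$
has codimension $m-1\ge3$, so it meets this sphere in a null set. This proves (R2) and completes part (ii). ∎

## Appendix B. Proof of Theorem 5.5.

Suppose $\|x^k\|\not\to\infty$, and let $\bar x$ be an accumulation point. By Lemma 5.2, $\bar x$ is stationary and $\Delta_k:=M_k-F(\bar x)\downarrow0$. From (5.1), for $k\ge1$,

$$\|x^{k+2}-x^{k+1}\|\le\|d^k\|+\|d^{k+1}\|,\quad \|y^{k+1}-y^k\|\le\|d^k\|,\quad \|z^{k+1}-z^k\|\le L\|d^k\|.\tag{B.1}$$

It suffices to prove $\sum_k\|d^k\|<\infty$. This is immediate from (5.3) if some $\Delta_k=0$, so assume that all $\Delta_k$ are positive.

Let (2.2) hold on a ball of radius $\varepsilon\le1$ about $\bar x$. If $x^{k+1}$ is in this ball and $\|d^k\|\le1$, then (5.2) and $1/\vartheta\le2$ give $\Delta_k^\vartheta\le C_1\|d^k\|$. By concavity and (5.3), there is $c>0$ such that

$$\Delta_k^{1-\vartheta}-\Delta_{k+1}^{1-\vartheta}\ge(1-\vartheta)\Delta_k^{-\vartheta}(\Delta_k-\Delta_{k+1})\ge c\|d^k\|.\tag{B.2}$$

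Choose $k_0$ with
$$\|x^{k_0+1}-\bar x\|+\frac2c\Delta_{k_0}^{1-\vartheta}+\sup_{k\ge k_0}\|d^k\|<\varepsilon.$$
If $x^{k_0+1},\dots,x^{l+1}$ lie in the ball, then summing (B.2) and using (B.1) shows that $x^{l+2}$ does too. So (B.2) holds for all $k\ge k_0$, and $\sum_k\|d^k\|<\infty$. ∎

## Appendix C. Proof of Theorem 5.6.

*Step 1: the iterates do not land on a saddle point.* At a saddle point, (R2) implies $p\ne0$. By (3.1), $\nabla\Phi(\bar x)$ is then a nonzero vector in $\mathcal R(A^\top)$. Hence $z^0=0$ satisfies (5.10).

We have $Az^{k+1}=\Gamma(Ay^{k+1}-b)$, and $\Gamma$ is invertible. So $Az^{k+1}=A\nabla\Phi(\bar x)$ if and only if $Ay^{k+1}=A\bar x$. Since $\pi$ has no atoms and $\beta_k$ is independent of the past, Lemma 5.3 and induction show that almost surely

$$Ay^k\ne A\bar x\quad\text{for all }k\ge1\text{ and all saddle points }\bar x.\tag{C.1}$$

*Step 2: identification.* Suppose $x^k\to\bar x$. The signs on the support of $\bar x$ are eventually correct. If $x_i^k\ne0$ infinitely often for some $i\in U$, then (2.1), (5.2) and $d^k\to0$ give $|\nabla_i\Phi(\bar x)|=\gamma/\|\bar x\|$. This contradicts (R1), and (ii) follows. By (5.1), we also have $e^k:=y^k-\bar x\in\mathcal L$ for all large $k$.

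*Step 3: the iterates do not converge to a saddle point.* Fix a saddle point $\bar x$, and let $\Omega$ be the event $x^k\to\bar x$. Let $\beta_*$ be the minimum of the support of $\pi$. Almost surely $\liminf_k\beta_k=\beta_*$. On $\Omega$, the second-order necessary condition for (5.1) on $\mathbb R^S$ then gives $\beta_*I+tW\succeq0$ in the limit. If this matrix inequality is false, then $\mathbb P(\Omega)=0$. Otherwise Lemma 5.4 applies to the infinite set $\mathcal I=\mathrm{supp}(\pi)\setminus\{\beta_*\}$.

The inequality in Lemma 5.4 persists under small changes of $e$ and of the penalties. Every neighborhood of a point of $\mathcal I$ has positive probability. By compactness, we can therefore partition the unit sphere of $\mathcal L$ into finitely many Borel cells with the following property. To each cell belong compact intervals $J_0,\dots,J_j\subset(\beta_*,\infty)$ such that

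$$\varphi_{\beta_j}(T_{\beta_{j-1}}\cdots T_{\beta_0}e)\le-c\tag{C.2}$$

whenever $e$ is in the cell and $\beta_i\in J_i$ for $0\le i\le j$. Here $j<N$ and $\prod_i\pi(J_i)\ge p_0$, where the constants $N$, $c>0$ and $p_0>0$ are common to all cells.

For $k=N,2N,\dots$, let $E_k$ be the event that $e^k\in\mathcal L\setminus\{0\}$ and $\beta_{k+i}\in J_i$ for $0\le i\le j$, where the intervals belong to the cell of $e^k/\|e^k\|$. Given $\beta_0,\dots,\beta_{k-1}$, this event has probability at least $p_0$ whenever $e^k\in\mathcal L\setminus\{0\}$. By (C.1), Step 2 and the conditional Borel–Cantelli lemma, infinitely many $E_k$ occur almost surely on $\Omega$.

On $\Omega$, for large $l$,
$$\nabla f_s(x^{l+1})+PG_{\beta_l}(x^{l+1}-y^l)=0.$$
Taylor's formula turns this into
$$(\beta_lI+tW)(x^{l+1}-\bar x)=PG_{\beta_l}e^l+O(\|x^{l+1}-\bar x\|^2).$$
If $\beta_l$ lies in one of the finitely many intervals above, the matrix on the left has a uniformly bounded inverse. Since $x^{l+1}\to\bar x$, the vector $x^{l+1}-\bar x$ then differs from the minimizer in (5.7) by $O(\|e^l\|^2)$. Hence
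$$e^{l+1}=T_{\beta_l}e^l+O(\|e^l\|^2),\qquad M_l=F(\bar x)+\tfrac12\varphi_{\beta_l}(e^l)+O(\|e^l\|^3).$$

If $E_k$ occurs for a large $k$, at most $N$ applications of these estimates and (C.2) give
$$M_{k+j}-F(\bar x)\le-\frac c2\|e^k\|^2+O(\|e^k\|^3)<0.$$
This contradicts $M_l\downarrow F(\bar x)$. Thus $\mathbb P(\Omega)=0$.

There are finitely many saddle points. By Theorem 5.5 and (R1), almost surely either $\|x^k\|\to\infty$ or the sequence converges to a point with $H\succ0$. Lemma 3.1 gives (i).

*Step 4: the rate.* Let $0<\mu<\lambda_{\min}(H)$ and $\Delta_k:=M_k-F(x^\infty)$. The function $f_s$ is $\mu$-strongly convex near $x^\infty$. For large $k$, Step 2 and (5.2) give
$$F(x^{k+1})-F(x^\infty)\le\frac{\|\nabla f_s(x^{k+1})\|^2}{2\mu}\le\frac{\beta_+}{2\mu}\|d^k\|_{G_{\beta_k}}^2.$$
Hence $\Delta_k\le\frac{\mu+\beta_+}{2\mu}\|d^k\|^2_{G_{\beta_k}}$, and (5.3) yields $\Delta_{k+1}\le\nu^2\Delta_k$. By (5.3) again, $\|d^k\|=O(\nu^k)$. Summing (B.1) proves (iii). ∎
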